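# Semi-Symmetric Tensor PCA with Arbitrarily Constrained Loadings: A Sharp Low-Degree Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A series of networks on a common node set can be summarized by a low-rank principal network and a vector of loadings. The loadings are often known to be smooth, sparse, nonnegative, or piecewise constant. We determine what such knowledge is worth in the single-factor Gaussian model, for *every* closed set $\mathcal U$ of unit loading vectors.

Let $\rho_k$ be the smallest $L^k$ norm of the inner product of two independent draws from a distribution on $\mathcal U$. Put $\beta^2=d^2\rho_k/(\sigma^2p)$, where $p$ is the number of nodes and $d/\sigma$ is the signal-to-noise ratio. For fixed rank and even $k$ with $\log p\ll k\ll\sqrt p$, polynomial estimators of degree $k$ undergo a sharp transition at $\beta=1$. Their correlation with the principal network, normalized under both signal and pure noise, vanishes below the transition and is at least $1-\beta^{-2}-o(1)$ above it. Averaging matrix powers over random restarts attains this threshold. Given a sampler for the minimizing distribution, that procedure runs in polynomial time for fixed $k$, and the value of $\beta$ that it requires tends to one as $k$ grows. For a delocalized rank-one signal, the growing-degree guarantee extends to any independent noise of bounded variance. We also find the Gaussian minimax risk for every $\mathcal U$ and every rank up to $p/3$, up to universal constant factors in the risk and in $d$.

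## 1 Introduction

Principal Components Analysis (PCA) has an exact breakdown point. A low-rank signal of strength $d$ in a $p\times p$ symmetric Gaussian matrix is visible to the leading eigenvectors when $\beta=d/(\sigma\sqrt p)$ exceeds one, and their squared overlap with it is then $1-\beta^{-2}$. This is the BBP transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). In this paper we seek its counterpart for a *series* of networks.

Weylandt and Michailidis (2022) stack $T$ networks into a $p\times p\times T$ tensor and approximate it by a principal network times a loading vector, a method they call Semi-Symmetric Tensor PCA (SS-TPCA). If the loadings were known, a weighted sum of the networks would reduce the problem to ordinary PCA. The difficulty lies in not knowing them, and the consistency theorem of Weylandt and Michailidis accordingly assumes an initial loading vector close to the truth.

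In applications one knows something weaker. The networks are ordered in time, and the analyst expects a trend, a change point, a few outlying networks, or simply positive loadings. Weylandt and Michailidis propose regularizers and initializations for several of these cases. We ask how much any such knowledge can help.

### 1.1 Background and Related Work

Unconstrained loadings have received the most attention. Lyu and Xia (2023), Lei et al. (2024), and Agterberg (2026) give statistical and computational limits for closely related models, up to constants or logarithms. Lei and Lin (2023) analyze a bias-adjusted sum of squared adjacency matrices, which corresponds to the unconstrained degree-two case of our estimator.

For the fully symmetric spiked tensor, more computation compensates for less signal (Wein et al., 2019). Li (2025) and Kothari and Xu (2025) removed the logarithmic losses from this trade-off. Lower bounds in terms of polynomial degree are due to Kunisky et al. (2019, 2024) and Fu and Sohn (2026). A test matching the detection bound up to a constant appears in *Low-Degree Upper Bounds in Statistical Testing* (arXiv:2612.43765).

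Structured factors have been treated one structure at a time, including sparsity (Zhang and Han, 2019; Choo and d'Orsi, 2021) and smoothness (Han et al., 2024). Sharp low-degree estimation thresholds are known for particular product priors (Sohn and Wein, 2025; Fu and Sohn, 2026). Bandeira et al. (2022) and Tsirkas et al. (2026) relate low-degree hardness to the overlap of two independent draws of the signal. Our lower bound is a calculation of this established type. The main new step is the converse: one estimator attains the overlap bound, with its exact constant, uniformly over an arbitrary constraint set. We know of no earlier result of this kind.

Several of our tools are borrowed. The optimality condition for minimal energy is Frostman's. Chebyshev polynomials are a standard device for removing backtracking from trace expansions (Feldheim and Sodin, 2010), and our bound on pure noise is a matrix analogue of the Haagerup (1979) inequality. Self-avoiding walks were used for sharp recovery by Hopkins and Steurer (2017) and, under heavy tails, by Ding et al. (2020). Averaging over starting points was proposed for tensor PCA by Biroli et al. (2020).

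### 1.2 Notation

A tensor $\mathcal X\in\mathbb R^{p\times p\times T}$ is semi-symmetric if its slices $\mathcal X_{\cdot\cdot t}$ are symmetric. We write $\mathcal X\bar\times_3w=\sum_tw_t\mathcal X_{\cdot\cdot t}$, and $[\mathcal X;V]$ for the vector with entries $\operatorname{Tr}(V^\top\mathcal X_{\cdot\cdot t}V)$. The set of $p\times r$ matrices with orthonormal columns is $\mathcal V^{p\times r}$, and the unit sphere of $\mathbb R^T$ is $\mathbb S^{T-1}$. Inner products are Frobenius, and $\|\cdot\|$ is the Euclidean or operator norm. A GOE matrix has independent centered Gaussian entries, up to symmetry, of variance one off the diagonal and two on it. We write $a\ll b$ for $a/b\to0$.

### 1.3 Contributions

We make three contributions.

1. For Gaussian noise, fixed rank, and even degree $\log p\ll k\ll\sqrt p$, we show that every constraint set has a sharp threshold $d^2=\sigma^2p/\rho_k$ for the low-degree correlation defined in (4). We give an algorithm that attains it, given a sampler that depends only on the constraint and on $k$.
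2. We prove a comparison principle that bounds the moments of this algorithm by those of a *single* spiked matrix. In rank one it also covers sparse and heteroskedastic networks with a delocalized signal.
3. We find the Gaussian minimax risk under every constraint, up to constants in the risk and the signal strength, for rank at most $p/3$.

Section 2 introduces the method and evaluates $\rho_k$ in examples. Section 3 states the theorems and outlines their proofs, and Section 4 discusses what remains open. Full proofs are in the Supplementary Materials.

## 2 Principal Networks from Averaged Restarts

We observe

$$\mathcal X_{\cdot\cdot t}=d\,u_t\,P+\mathcal E_{\cdot\cdot t},\qquad P=VV^\top,\qquad t=1,\dots,T.\tag{1}$$

Here $V\in\mathcal V^{p\times r}$ and $u\in\mathcal U$ are unknown, and $\mathcal U\subseteq\mathbb S^{T-1}$ is a known nonempty closed set. Except in Theorem 3, the matrices $\mathcal E_{\cdot\cdot t}/\sigma$ are independent GOE. We measure the quality of an estimate $\hat M$ of the principal network by

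$$\operatorname{ov}(\hat M)=\frac{\max\{\langle\hat M,P\rangle,0\}}{\|\hat M\|_F\|P\|_F},\qquad\operatorname{ov}(0)=0.$$

For even $k\ge2$, define

$$\rho_k(\mathcal U)=\min_\pi\left(\iint\langle w,w'\rangle^k\,\pi(dw)\,\pi(dw')\right)^{1/k},\qquad\beta^2=\frac{d^2\rho_k(\mathcal U)}{\sigma^2p}.\tag{2}$$

The minimum is over probability measures on $\mathcal U$ and is attained by compactness. We call a minimizer $\pi_k$ an *equilibrium measure*. Moving an infinitesimal amount of mass to a point $u$ cannot lower the integral, so

$$\int\langle u,w\rangle^k\,\pi_k(dw)\ge\rho_k^k\qquad\text{for every }u\in\mathcal U.\tag{3}$$

Thus $\pi_k$ will serve both as a least favorable prior and as a source of starting points that covers all of $\mathcal U$.

A single start $w$ yields a matrix $\mathcal X\bar\times_3w$ whose spike is usually far below the BBP transition. Instead of selecting the best start, we raise each of these matrices to the $k$th power and average. Adding imaginary noise removes the bias of the power.

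**Algorithm 1: Averaged-Restart SS-TPCA**

- Input: $\mathcal X$, $\sigma$, an even $k$, $\rho_k$, a sampler for $\pi_k$, and $N$.
- For $n=1,\dots,N$:
  1. Draw $w_n\sim\pi_k$ and an independent GOE matrix $W_n$.
  2. Set $M_n=p^{-k/2}\operatorname{Re}\big[(\sigma^{-1}\mathcal X\bar\times_3w_n+\mathrm iW_n)^k\big]$.
- Set $\tilde M=N^{-1}\sum_nM_n$.
- Return $\hat M$, obtained by soft-thresholding the eigenvalues of $\tilde M$ at $\tau=2(k+1)\rho_k^{k/2}$.

### 2.1 Examples of Loading Constraints

**Proposition 1.** *Let $k$ be even.*

*(a) If a compact group of orthogonal maps acts transitively on $\mathcal U$, its invariant probability measure is an equilibrium measure.*

*(b) No constraint. We have*
$$\rho_k(\mathbb S^{T-1})^k=\frac{(k-1)!!}{T(T+2)\cdots(T+k-2)},$$
*so $\rho_k\sim\sqrt{k/(eT)}$ when $1\ll k\ll T$.*

*(c) Nonnegative loadings. If $\mathcal U=\{u\in\mathbb S^{T-1}:u\ge0\}$ and $k\le T$, then $\rho_k\asymp\sqrt{k/T}$.*

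*(d) Smooth loadings. Let $\mathcal U=\{u\in\mathbb S^{T-1}:u^\top Su\le1\}$ with $S\succeq0$, and let $m(x)$ count the eigenvalues of $S$ that are at most $x$. Then $\frac12\rho_k(\mathbb S^{m(2)-1})\le\rho_k\le\rho_k(\mathbb S^{m(1)-1})$.*

*(e) Change points. If $\mathcal U$ consists of the piecewise constant unit vectors with at most $m<T$ jumps, then $\rho_k\ge T^{-m/k}\rho_k(\mathbb S^m)$. In particular, $\rho_k\to1$ for fixed $m$ when $k\gg\log(2T)$.*

Part (a) also covers $s$ outlying networks with loadings $\pm s^{-1/2}$, and a fixed pattern under an unknown shift or permutation.

### 2.2 Computational Cost

Each restart costs $O(p^2T+p^3\log k)$ arithmetic operations. We will need $N\ge p^2(C_0/\rho_k)^k$ for a universal constant $C_0$. Since $\rho_k\ge\rho_2\ge T^{-1/2}$, the total cost is polynomial for every fixed $k$. It is also polynomial for $k=O(\log p)$ if $\rho_k$ is bounded away from zero. The algorithm uses neither $d$ nor $r$.

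These counts exclude the construction of $\pi_k$. That step does not involve the data and is immediate under Proposition 1(a), but we make no claim about its cost for a general set.

## 3 Recovery Thresholds for Constrained SS-TPCA

Let $\mathbb E_{u,V}$ denote expectation under (1), and $\mathbb E_0$ expectation when $d=0$. Define

$$\operatorname{Corr}_k=\sup_F\ \inf_{u\in\mathcal U,\,V}\ \frac{\mathbb E_{u,V}\langle F(\mathcal X),P\rangle}{\sqrt{r\max\{\mathbb E_{u,V}\|F\|_F^2,\ \mathbb E_0\|F\|_F^2\}}},\tag{4}$$

where $F$ ranges over nonzero matrix-valued polynomials of degree at most $k$. In Theorems 1–3, $p\to\infty$, and $T$, $\mathcal U$, $d$, $\sigma$, and the even integer $k$ may depend on $p$ in any way that meets the stated conditions.

**Theorem 1.** *Fix $r$ and assume Gaussian noise.*

*(i) If $\limsup\beta<1$, then $\operatorname{Corr}_k=O(p^{-1/2})$.*

*(ii) If $\liminf\beta>1$ and $\log p\ll k\ll\sqrt p$, then $\operatorname{Corr}_k\ge1-\beta^{-2}-o(1)$.*

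The guarantee for the algorithm also covers bounded $k$.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Fix $r$ and $\beta_0>1$, and assume Gaussian noise. If $\beta\ge\beta_0$, $2\le k\ll\sqrt p$, and $N\ge p^2(C_0/\rho_k)^k$, then Algorithm 1 satisfies*

$$\inf_{u\in\mathcal U,\,V}\mathbb E_{u,V}\operatorname{ov}(\hat M)\ge1-\beta^{-2}-3(k+1)^{3/2}\beta^{-k}-o(1).$$

*The projection $\hat P$ onto the $r$ leading eigenvectors of $\hat M$ satisfies $\|\hat P-P\|_F^2\le8r(1-\operatorname{ov}(\hat M))$, so it is consistent when $\beta\to\infty$.*

If $u$ is known, then $\rho_k=1$ and we recover the BBP threshold and overlap. In general, the threshold is that of ordinary PCA with the squared signal multiplied by $\rho_k$. Within the range of Theorem 1, Proposition 1 gives the following values.

| Loadings | Degree-$k$ threshold for $d^2/\sigma^2$ |
|---|---|
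| Unconstrained, $k\ll T$ | $(1+o(1))\,p\sqrt{eT/k}$ |
| Nonnegative, $k\le T$ | of order $p\sqrt{T/k}$ |
| Smooth, $k\le m(1)\asymp m(2)$ | of order $p\sqrt{m(1)/k}$ |
| Boundedly many change points, $k\gg\log T$ | $(1+o(1))\,p$ |

Nonnegativity, which motivates the constant initialization of SS-TPCA, therefore improves the worst-case threshold by at most a constant factor. Unknown change points cost nothing to first order.

The term $\mathbb E_0$ in (4) excludes estimators that blow up on pure noise, as in Hopkins and Steurer (2017). It makes Theorem 1(i) weaker than a bound on the low-degree MMSE of Schramm and Wein (2022) at one fixed signal strength. It does imply a conventional minimax statement. Below the threshold, every degree-$k$ estimator of $d'P$ has worst-case mean squared error at least $(1-o(1))d^2r$ over signal strengths $d'\in[0,d]$, which is the error of the zero estimator. Indeed, either $\mathbb E_0\|F\|_F^2>d^2r$, or (13) below gives $\mathbb E\langle F,dP\rangle=o(d^2r)$.

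Unweighted networks have noise that is neither Gaussian nor homoskedastic. In rank one, the same threshold is attained by the self-avoiding version of our statistic,

$$M^{\rm sa}_{ab}=\int\sum_{\substack{i_0=a,\ i_1,\dots,\ i_k=b\\\text{all distinct}}}\ \prod_{j=1}^k\frac{(\mathcal X\bar\times_3w)_{i_{j-1}i_j}}{\sigma\sqrt p}\ \pi_k(dw).$$

**Theorem 3.** *Let $P=vv^\top$. Suppose the entries $\mathcal E_{ijt}$, $i<j$, are independent with mean zero and variance at most $\sigma^2$. If $\liminf\beta>1$, $k\gg\log p$, and $k^2\sum_iv_i^4\to0$, then $\mathbb E\operatorname{ov}(M^{\rm sa})\ge1-\beta^{-2}-o(1)$ uniformly over $u\in\mathcal U$.*

For example, consider block models with labels $z_i=\pm1$ and edge probabilities $a+\epsilon u_tz_iz_j\le a_{\max}$, where $a$ is known. After subtracting $a$, the theorem applies with $\beta^2=\epsilon^2p\rho_k/a_{\max}$. No separate condition on density is needed.

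### 3.1 Regularized Updates and the Minimax Risk

Without computational restrictions, relative entropy takes the place of the energy (2). Let

$$L_{\pi,t}(y)=\int e^{\sqrt t\langle w,y\rangle-t/2}\,\pi(dw).$$

This is the density of $\sqrt t\,w+g$ relative to that of $g$, for independent $w\sim\pi$ and $g\sim N(0,I_T)$. Let $D_\pi(t)$ be the Kullback–Leibler divergence of the first law from the second, and let $\kappa(t)=\min_\pi D_\pi(t)$, the minimum again being over measures on $\mathcal U$.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for Gaussian noise, all $T$, $\mathcal U$, and $d>0$, and all $1\le r\le p/3$,*

$$c\min\left\{1,\frac{pr}{\kappa(d^2r/\sigma^2)}\right\}\le\inf_{\hat P}\sup_{u\in\mathcal U,\,V}\frac{\mathbb E_{u,V}\|\hat P-P\|_F^2}{r}\le C\min\left\{1,\frac{pr}{\kappa\big(d^2r/(48\sigma^2)\big)}\right\}.$$

The upper bound uses an exhaustive initialization followed by one SS-TPCA iteration with a regularized loading update.

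**Algorithm 2: Minimax SS-TPCA**

- Let $t=d^2r/(48\sigma^2)$, let $\pi$ attain $\kappa(t)$, and let $\mathcal B$ be the convex set $\{L_{\pi,t/2}\le2\}$.
- Draw two fresh noise tensors $\mathcal E',\mathcal E''$, and apply to $(\mathcal X,\mathcal E',\mathcal E'')$ an orthogonal $3\times3$ matrix whose first column has entries $1/\sqrt3$. This gives independent copies $\mathcal X^{(1)},\mathcal X^{(2)},\mathcal X^{(3)}$ of (1) with strength $d/\sqrt3$. Write $y^{(j)}(V')=[\mathcal X^{(j)};V']/(\sigma\sqrt{2r})$.
  1. Choose $V_0$ to maximize $\operatorname{dist}(y^{(1)}(V'),\mathcal B)$ over a minimal $\sqrt{r/2}$-net of the rank-$r$ projections in Frobenius norm.
  2. With $y=y^{(2)}(V_0)$, let $\hat u$ be the unit vector along $y-\operatorname{Proj}_{\mathcal B}(y)$, or zero if $y\in\mathcal B$.
- Return the projection onto the eigenvectors of the $r$ largest eigenvalues of $\mathcal X^{(3)}\bar\times_3\hat u$.

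For unconstrained loadings, $\mathcal B$ is a ball, and outside it step 2 is the original SS-TPCA update. In that case $\kappa(t)\asymp\min\{t,t^2/T\}$ (Section E), so the risk is of order $\min\{1,\sigma^2p/d^2+\sigma^4pT/(d^4r)\}$. This agrees with the mixture-model rate of Lyu and Xia (2023).

### 3.2 Outline of the Proofs

The moments of the averaged power expand over pairings of noise factors. Each pairing contributes a weight from the node indices times a weight from the time indices. The node weight is nonnegative and does not involve $\mathcal U$. By Hölder's inequality, the time weight is at most its value in a model with one network. Condition (3) ensures that this network has a spike of size at least $\beta$.

Because all node weights are nonnegative, we may then add further pairings until the sum becomes a moment of a Chebyshev polynomial of one spiked matrix. That moment is controlled by the largest eigenvalue. For the lower bound we draw $u$ from the same measure $\pi_k$, which is why the constants agree.

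## 4 Discussion

For the low-degree threshold of SS-TPCA, all prior knowledge about the loadings is summarized by one number, the minimal energy $\rho_k$. Finding the threshold for a new temporal structure is thereby reduced to a deterministic problem about the set $\mathcal U$.

Several questions remain. Our sharp constant concerns degree, which is only a proxy for running time, and we do not prove that no faster algorithm attains the same threshold. We do not know whether the pure-noise normalization in (4) can be dropped for every $\mathcal U$. Theorems 1 and 2 also leave open growing rank, several principal networks, and attainment of the threshold at degrees of order $\sqrt p$ or more.

---

# Supplementary Materials

We set $\sigma=1$ throughout. In Sections A–C, fix $u\in\mathcal U$ and $P$, write $\pi=\pi_k$ and $\rho=\rho_k$, and put

$$\theta=\frac d{\sqrt p},\qquad\phi=\Big(\int\langle u,w\rangle^k\,\pi(dw)\Big)^{1/k},\qquad b=\frac{\theta\phi}{\sqrt\rho},\qquad\nu=(\theta\phi)^k=\rho^{k/2}b^k.$$

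By (3), $\phi\ge\rho$, and hence $b\ge\beta$. The letters $G,G_t,Z,Z_t$ denote independent GOE matrices divided by $\sqrt p$. Thus

$$\mathbb E\,G_{ij}G_{i'j'}=\frac{\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}}p,\qquad\mathbb E\,G^2=\zeta I,\qquad\zeta=1+\frac1p.\tag{5}$$

## A Comparison with a Single Spiked Matrix

Write $\mathcal X_{\cdot\cdot t}/\sqrt p=\theta u_tP+G_t$, and let $M=\mathbb E[\tilde M\mid\mathcal X]$. This is a real symmetric matrix whose entries are polynomials of degree $k$ in $\mathcal X$. For a unit vector $w$, the sum $\sum_tw_tZ_t$ has the law of $Z$. Therefore

$$M=\mathbb E_Z\int\Big(\theta\langle u,w\rangle P+\sum_tw_t(G_t+\mathrm iZ_t)\Big)^k\pi(dw)=\sum_{A\subseteq[k]}M_A,$$

where $M_A$ takes the signal term at the positions in $A$ and the noise term elsewhere. In particular, $M_\emptyset$ is the same statistic computed from the noise alone.

Let $U_k$ be the Chebyshev polynomial of the second kind, and put

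$$Q(x)=\zeta^{k/2}U_k\Big(\frac x{2\sqrt\zeta}\Big)=\sum_J(-\zeta)^{|J|}x^{k-2|J|}.\tag{6}$$

Here $J$ ranges over collections of disjoint pairs $\{j,j+1\}\subseteq[k]$. The second equality holds because both sides satisfy $Q_{k+1}=xQ_k-\zeta Q_{k-1}$ with $Q_0=1$ and $Q_1=x$.

**Lemma 1.** *We have $\mathbb EM=\nu P$. For every integer $q\ge1$,*

$$\mathbb E\operatorname{Tr}M_\emptyset^{2q}\le\rho^{qk}\,\mathbb E\operatorname{Tr}Q(G)^{2q},\tag{7}$$

$$\mathbb E\|M-M_\emptyset\|_F^2\le\rho^k\,\mathbb E\big[\operatorname{Tr}Q(bP+G)^2-\operatorname{Tr}Q(G)^2\big],\tag{8}$$

$$\operatorname{Var}\langle M,P\rangle\le\rho^k\operatorname{Var}\langle Q(bP+G),P\rangle.\tag{9}$$

*Proof.* Let $\Phi(X_1,\dots,X_m)$ be either $\operatorname{Tr}(X_1\cdots X_m)$ or, with $m=2$, $\operatorname{Tr}(X_1P)\operatorname{Tr}(X_2P)$. Each argument will be a product of $k$ matrices, which we call a block. A *diagram* $\gamma$ consists of sets $A_1,\dots,A_m\subseteq[k]$ of signal positions, together with a perfect matching of all remaining positions in the $m$ blocks. Write $a(\gamma)=\sum_l|A_l|$.

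*Node weights.* Place $P$ at each signal position. For each pair, place one copy of $G$ at both of its positions, using independent copies for different pairs. Let $\mu(\gamma)$ be the resulting expectation of $\Phi$. By (5), $\mu(\gamma)$ is a sum of terms, each a power of $1/p$ times a product of factors $\operatorname{Tr}I=p$ and $\operatorname{Tr}P^j=r$. Hence $\mu(\gamma)\ge0$.

*Expansion.* Represent each $M_{A_l}$ using its own independent copy of $(Z_t)$. For two entries of $G_t+\mathrm iZ_t$ in the same block, the product has expectation zero. Applied to a single block, this gives $\mathbb EM=M_{[k]}=\nu P$. For entries in different blocks, the expectation is given by (5) if the time indices agree and is zero otherwise. Wick's formula therefore gives

$$\mathbb E\,\Phi(M_{A_1},\dots,M_{A_m})=\sum_\gamma\theta^{a(\gamma)}\omega(\gamma)\mu(\gamma).$$

The sum is over diagrams with these signal sets and *no pair inside a block*. The time weight $\omega(\gamma)$ is the full contraction, along the pairs, of the tensors

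$$K_l=\int\langle u,w\rangle^{|A_l|}\,w^{\otimes(k-|A_l|)}\,\pi(dw).$$

*Time weights.* Contracting two tensors along all their shared indices gives a tensor whose Frobenius norm is at most the product of theirs, by Cauchy–Schwarz. No $K_l$ is contracted with itself, so merging them one at a time gives $|\omega(\gamma)|\le\prod_l\|K_l\|_F$. With $j=|A_l|$, Hölder's inequality with exponents $k/j$ and $k/(k-j)$ yields

$$\|K_l\|_F^2=\iint\big(\langle u,w\rangle\langle u,w'\rangle\big)^j\langle w,w'\rangle^{k-j}\,\pi(dw)\pi(dw')\le\phi^{2j}\rho^{k-j}.$$

Here we used that $k$ is even; the cases $j=0$ and $j=k$ are identities. Consequently

$$\theta^{a(\gamma)}|\omega(\gamma)|\le\rho^{mk/2}\,b^{a(\gamma)}.\tag{10}$$

*Resummation.* Call a pair *short* if it joins consecutive positions of one block. We claim that

$$\mathbb E\,\Phi\big(Q(bP+G),\dots,Q(bP+G)\big)=\sum_{\gamma\text{ with no short pair}}b^{a(\gamma)}\mu(\gamma).\tag{11}$$

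Expand each block by (6) and apply Wick's formula. Inserting a short pair into a diagram multiplies $\mu$ by $\zeta$, because $\mathbb EG^2=\zeta I$. The terms of the expansion thus correspond to a diagram $\gamma$ together with a subset $J$ of its short pairs, and have value $(-1)^{|J|}b^{a(\gamma)}\mu(\gamma)$. Summing over $J$ proves (11).

A diagram with no pair inside a block has no short pair, and every term of (11) is nonnegative. The three inequalities now follow from (10) by comparing like classes of diagrams. For (7), use those with $a(\gamma)=0$. For (8), use those with $m=2$ and $a(\gamma)>0$. For (9), use the second form of $\Phi$ and the diagrams with at least one pair joining the two blocks, since the remaining diagrams sum to the squared mean. ∎

## B Estimates for a Single Spiked Matrix

**Lemma 2.** *Fix $r$ and $\beta_0>1$, and let $k\ll\sqrt p$. Uniformly over $b\ge\beta_0$:*

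*(a) $\mathbb E[\operatorname{Tr}Q(bP+G)^2-\operatorname{Tr}Q(G)^2]\le(1+o(1))\,r\,\{b^{2k}(1-b^{-2})^{-2}+(k+1)^3\}$.*

*(b) $\operatorname{Var}\langle Q(bP+G),P\rangle=o(b^{2k})$.*

*(c) $\mathbb E\operatorname{Tr}Q(G)^2=O(p\beta_0^k)$.*

*(d) If $k\le\log^2p$ and $q=\lceil\log p\rceil$, then $\mathbb E\operatorname{Tr}Q(G)^{2q}\le(1+o(1))\,p\,(k+1)^{2q}$.*

*Proof.* Put $\lambda_b=b+\zeta/b$ and

$$\Lambda=\max\{\lambda_b,\ \lambda_{\max}(bP+G),\ \lambda_{\max}(-G)\}.$$

Then $\Lambda$ bounds both $\|G\|$ and $\|bP+G\|$.

For unit vectors $x,x'$, the variance of $x^\top Gx-x'^\top Gx'$ is at most $4\|x-x'\|^2/p$. The Sudakov–Fernique inequality, with $g\sim N(0,I_p)$, gives

$$\mathbb E\lambda_{\max}(bP+G)\le\mathbb E\max_{\|x\|=1}\Big\{b\|Px\|^2+\frac{2\langle g,x\rangle}{\sqrt p}\Big\}\le\mathbb E\Big[b+\frac{\|g\|^2}{pb}+\frac{2\|Pg\|}{\sqrt p}\Big]\le\lambda_b+2\sqrt{\frac rp}.$$

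The middle step maximizes a quadratic in $\|(I-P)x\|$. Likewise $\mathbb E\lambda_{\max}(\pm G)\le2$. The matrix $G$ is $\sqrt{2/p}$ times a standard Gaussian vector in the space of symmetric matrices, so Gaussian concentration gives

$$\mathbb P\big(\Lambda>\lambda_b+2\sqrt{r/p}+x\big)\le2e^{-px^2/4},\qquad\mathbb P(\|G\|>2+x)\le2e^{-px^2/4}.$$

For large $p$, we have $\lambda_b-2\sqrt\zeta\ge\delta$ for some $\delta>0$ depending only on $\beta_0$. The zeros of $Q$ lie in $[-2\sqrt\zeta,2\sqrt\zeta]$, so $Q'/Q\le k/\delta$ on $[\lambda_b,\infty)$. Also

$$Q(\lambda_b)=\frac{b^{k+1}-(\zeta/b)^{k+1}}{b-\zeta/b}\le\frac{b^k}{1-\zeta b^{-2}}.$$

Since $k\ll\sqrt p$, it follows that

$$\mathbb EQ(\Lambda)^2\le Q(\lambda_b)^2\,\mathbb Ee^{2k(\Lambda-\lambda_b)/\delta}\le(1+o(1))\frac{b^{2k}}{(1-b^{-2})^2}.\tag{12}$$

We also have $|Q|\le Q(\Lambda)$ and $|Q'|\le Q'(\Lambda)$ on $[-\Lambda,\Lambda]$. This is because $|U_j|\le U_j(1)=j+1$ on $[-1,1]$, $|U_j|$ is nondecreasing in $|x|$ outside that interval, and $U_k'$ is a nonnegative combination of the $U_j$.

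(a) Let $n(x)$ be the number of eigenvalues of $bP+G$ above $x$ minus the corresponding number for $G$. By interlacing, $0\le n\le r$, and $n$ vanishes above $\Lambda$. Hence

$$\operatorname{Tr}Q(bP+G)^2-\operatorname{Tr}Q(G)^2=\int(Q^2)'\,n\le r\int_{-\infty}^\Lambda\big((Q^2)'\big)_+.$$

The function $Q^2$ increases on one interval after each of its $k$ zeros. Each of the first $k-1$ increases is at most $\zeta^k(k+1)^2$, and the last is $Q(\Lambda)^2$. Apply (12) and $\zeta^k\to1$.

(b) In an eigenbasis of $X$, the derivative of $X\mapsto Q(X)$ multiplies entries by divided differences of $Q$. The gradient of $\langle Q(X),P\rangle$ at $bP+G$ thus has Frobenius norm at most $\sqrt r\,Q'(\Lambda)\le\sqrt r\,kQ(\Lambda)/\delta$. The Gaussian Poincaré inequality and (12) bound the variance by $O(k^2b^{2k}/p)$.

(c) Use $\operatorname{Tr}Q(G)^2\le pQ(\Lambda)^2$ and (12), with $\sqrt{\beta_0}$ in place of both $b$ and $\beta_0$.

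(d) For $x\ge0$, we have $U_k(\cosh x)\le(k+1)e^{kx}$ and $\cosh x\ge1+x^2/2$. Therefore

$$\|Q(G)\|\le\zeta^{k/2}(k+1)\exp\Big(k\sqrt{(\|G\|-2)_+}\Big).$$

Raise this to the power $2q$ and use the tail bound on $\|G\|$, noting that $qk\ll p^{1/4}$. ∎

## C Proofs of Theorems 1–3

### C.1 Proof of Theorem 1(i)

Draw $u\sim\pi$ and, independently, $V$ uniformly from $\mathcal V^{p\times r}$. Primes denote an independent copy. Let $\ell_{u,V}$ be the likelihood ratio of (1) against pure noise, projected in $L^2(\mathbb P_0)$ onto polynomials of degree at most $k$. The Hermite expansion of a Gaussian shift (Kunisky et al., 2019) gives

$$\mathbb E_0\,\ell_{u,V}\ell_{u',V'}=\sum_{j=0}^k\frac1{j!}\Big(\frac{d^2\langle u,u'\rangle\langle P,P'\rangle}2\Big)^j.$$

Let $\bar\ell$ be the prior mean of $\ell_{u,V}P$. For $F$ of degree at most $k$, we have $\mathbb E\langle F,P\rangle=\mathbb E_0\langle F,\bar\ell\rangle$. Since $\mathbb E\langle u,u'\rangle^j\le\rho^j$ for $j\le k$,

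$$\mathbb E_0\|\bar\ell\|_F^2\le\sum_{j=0}^k\frac{(d^2\rho/2)^j}{j!}\,\mathbb E\langle P,P'\rangle^{j+1}.$$

Write a $p\times r$ standard Gaussian matrix in polar form $\Xi=V'R$, with $V'$ uniform and independent of $R$. By invariance $\mathbb ER=\eta I$, and Gordon's bound gives $\eta\ge\mathbb Es_{\min}(\Xi)\ge\sqrt p-\sqrt r$. Put $\tilde p=(\sqrt p-\sqrt r)^2$. Jensen's inequality over $R$, together with $\|V^\top\Xi\|_F^2\sim\chi^2_{r^2}$, gives

$$\mathbb E\langle P,P'\rangle^j\le\tilde p^{-j}\,\mathbb E\|V^\top\Xi\|_F^{2j}=(2/\tilde p)^j\prod_{i=0}^{j-1}(r^2/2+i).$$

For large $p$, the ratio $d^2\rho/\tilde p$ is below one and bounded away from it. Summing the binomial series and applying Cauchy–Schwarz,

$$\mathbb E\langle F,P\rangle\le\frac r{\sqrt{\tilde p}}\Big(1-\frac{d^2\rho}{\tilde p}\Big)^{-(r^2+2)/4}\sqrt{\mathbb E_0\|F\|_F^2}.\tag{13}$$

Some pair $(u,V)$ does no better than this average, which proves the claim. ∎

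### C.2 Proof of Theorem 1(ii)

Choose $\beta_0>1$ with $\beta\ge\beta_0$ for large $p$. Put $x=(1-b^{-2})^{-1}$ and $y=(k+1)^{3/2}b^{-k}$. For every even $k\ll\sqrt p$, Lemmas 1 and 2 give

$$\mathbb E\langle M,P\rangle=r\nu,\qquad\operatorname{Var}\langle M,P\rangle=o(\nu^2),\qquad\mathbb E\|M-M_\emptyset\|_F^2\le(1+o(1))\,r\nu^2(x+y)^2.\tag{14}$$

If $k\gg\log p$, then $y=o(1)$, and (7) and Lemma 2(c) give

$$\mathbb E_0\|M\|_F^2=\mathbb E\|M_\emptyset\|_F^2=O(p\beta_0^{-k}\nu^2)=o(\nu^2).\tag{15}$$

For $F=M$, the ratio in (4) is thus at least $1/x-o(1)\ge1-\beta^{-2}-o(1)$, uniformly in $u$ and $V$. ∎

### C.3 Proof of Theorem 2

*Sampling error.* Given $\mathcal X$, the matrices $M_n$ are independent with mean $M$. We have $\int\langle u,w\rangle^{2k}d\pi\le\phi^k$, and $\mathbb E\|G\|^{2k}\le C^k$ for $k\le p$. So for a universal $C_0$,

$$\mathbb E\|\tilde M-M\|_F^2\le\frac pN\,\mathbb E\big(\theta|\langle u,w\rangle|+\|G\|+\|Z\|\big)^{2k}\le\frac{pC_0^k}N(\theta^{2k}\phi^k+1).$$

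Both $\theta^{2k}\phi^k$ and $1$ are at most $\nu^2\rho^{-k}$, because $\phi\ge\rho$ and $b\ge1$. The sampling error is therefore at most $2\nu^2/p$.

*Thresholding.* The matrix $\hat M$ has the smallest Frobenius norm among all matrices within $\tau$ of $\tilde M$ in operator norm. We consider two cases.

- If $k\le\log^2p$, put $B=\tilde M-M_\emptyset$. By (7), Lemma 2(d), and Markov's inequality, $\mathbb P(\|M_\emptyset\|>\tau)\le(1+o(1))\,p\,4^{-\log p}\to0$.
- If $k>\log^2p$, put $B=\tilde M$. Then (15) applies.

In both cases (14) gives $\mathbb E\|B\|_F\le(1+o(1))\sqrt r\,\nu(x+y)$. By Chebyshev's inequality, there is also an event $\mathcal G$ of probability $1-o(1)$ on which

$$\|\hat M\|_F\le\|B\|_F,\qquad\langle\hat M,P\rangle\ge\langle\tilde M,P\rangle-r\tau\ge r\nu z,$$

where $z=1-2y-o(1)$ is deterministic.

*Conclusion.* The claimed bound is trivial if $z\le0$. Otherwise, Cauchy–Schwarz gives

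$$\mathbb E\operatorname{ov}(\hat M)\ge\sqrt r\,\nu z\,\mathbb E\frac{\mathbf 1_{\mathcal G}}{\|B\|_F}\ge\frac{\sqrt r\,\nu z\,\mathbb P(\mathcal G)^2}{\mathbb E\|B\|_F}\ge\frac1x-3y-o(1).$$

The right side increases with $b$, and $b\ge\beta$.

For the last assertion we may assume $\operatorname{ov}(\hat M)>0$. The matrix $\hat P$ is a nearest rank-$r$ projection to $X=\sqrt r\,\hat M/\|\hat M\|_F$. Hence $\|\hat P-P\|_F^2\le4\|X-P\|_F^2=8r(1-\operatorname{ov}(\hat M))$. ∎

### C.4 Proof of Theorem 3

Since $\sum_iv_i^4\ge1/p$, we have $k\ll\sqrt p$. Expand $M^{\rm sa}$ over self-avoiding walks and over the set $A$ of steps that take the signal term. The edges of such a walk are distinct, so only $A=[k]$ contributes to the mean. A union bound gives

$$\mathbb E\,v^\top M^{\rm sa}v=\nu\sum_{i_0,\dots,i_k\text{ distinct}}\ \prod_{j=0}^kv_{i_j}^2\ge\nu\Big(1-\tbinom{k+1}2\sum_iv_i^4\Big)=(1-o(1))\nu.$$

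The product of two terms of the expansion has mean zero unless their sets of noise edges coincide. Suppose they coincide and each term has $j$ signal steps. The time indices must then agree edge by edge, and every variance is at most one. By Cauchy–Schwarz and the bound on $\|K_l\|_F$ in Lemma 1, the expectation is at most

$$\rho^kb^{2j}\,p^{-(k-j)}\prod_{\text{signal steps }(i,i')\text{ of both walks}}|v_iv_{i'}|$$

in absolute value.

Let $\bar P$ be the rank-one projection with entries $|v_iv_{i'}|$. Write out (11) for $\bar P$ and $m=2$ as a sum over diagrams and node indices. Every summand is nonnegative. The displayed bound is $\rho^k$ times the summand whose node indices are the two walks and whose pairs match their equal noise edges. For the variance, both quantities also carry the factors $|v_i|$ at the endpoints. Distinct pairs of terms give distinct summands, so

$$\mathbb E\|M^{\rm sa}\|_F^2\le\rho^k\,\mathbb E\operatorname{Tr}Q(b\bar P+G)^2,\qquad\operatorname{Var}(v^\top M^{\rm sa}v)\le\rho^k\operatorname{Var}\langle Q(b\bar P+G),\bar P\rangle.$$

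By Lemma 2, these are at most $(1+o(1))\nu^2(1-b^{-2})^{-2}$ and $o(\nu^2)$. The Cauchy–Schwarz step of Section C.3, with $B=M^{\rm sa}$ and $z=1-o(1)$, completes the proof. ∎

## D Proof of Theorem 4

We use three published facts.

- *Metric entropy* (Szarek, 1982; see Cai et al., 2013). For $r\le n/2$ and $0<\epsilon\le1$, the covering number of the rank-$r$ projections in $\mathbb R^n$ at Frobenius radius $\epsilon\sqrt r$ lies between $(c_1/\epsilon)^{r(n-r)}$ and $(c_2/\epsilon)^{r(n-r)}$, for universal $c_1,c_2>0$.
- *Information projection* (Csiszár, 1975). If $\mathbb P^*$ minimizes $\mathrm{KL}(\cdot\|\mathbb Q)$ over a convex set, then $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathrm{KL}(\mathbb P\|\mathbb P^*)+\mathrm{KL}(\mathbb P^*\|\mathbb Q)$ for every $\mathbb P$ in that set.
- *Concavity* (Guo et al., 2005). The mutual information $I(w;\sqrt t\,w+g)$ is concave in $t$. It equals $t/2-D_\pi(t)$, so $D_\pi$ is convex.

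### D.1 Upper Bound

Use the notation of Algorithm 2, and write $\kappa=\kappa(t)$. The loss of a rank-$r$ projection is at most $2$, so we may assume $\kappa\ge C_1pr$ for a large universal $C_1$.

The function $\Psi=\operatorname{dist}(\cdot,\mathcal B)$ is convex and 1-Lipschitz, so $h(a)=\mathbb E\Psi(au+g)$ is convex. Markov's inequality gives $\mathbb P(g\in\mathcal B)\ge1/2$, and Gaussian concentration then gives $h(0)\le2$.

Direct integration shows that $\mathbb E_gL_{\pi,t}((y+g)/\sqrt2)=L_{\pi,t/2}(y)$. Apply the Donsker–Varadhan inequality to $N(y,I)$ and $N(\operatorname{Proj}_{\mathcal B}y,I)$. This gives, for every $y$,

$$\mathbb E_g\log L_{\pi,t}\big((y+g)/\sqrt2\big)\le\tfrac12\Psi(y)^2+\log2.$$

Now average over $y\sim N(\sqrt{2t}\,u,I)$. The left side becomes $\mathbb E\log L_{\pi,t}(\sqrt t\,u+g)$, which is at least $\kappa$ by information projection. Since $\operatorname{Var}\Psi(y)\le1$, we obtain $h(\sqrt{2t})^2\ge2\kappa-3$. With $s=d\sqrt{r/6}=2\sqrt{2t}$, it follows that

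$$h(s/2)-h(0)\ge\sqrt\kappa.\tag{16}$$

*Initialization.* For a candidate $V'$, put $\alpha=\langle P,V'V'^\top\rangle/r\in[0,1]$. Then $y^{(j)}(V')\sim N(\alpha su,I)$. By convexity and (16), $h(\alpha s)\le h(s/2)$ if $\alpha\le1/2$, and $h(\alpha s)\ge h(s/2)+\sqrt\kappa/2$ if $\alpha\ge3/4$.

The net has at most $e^{Cpr}$ points, and one of them has $\alpha\ge3/4$. Except with probability $2e^{Cpr-\kappa/32}$, every value $\Psi(y^{(1)}(V'))$ on the net is within less than $\sqrt\kappa/4$ of its mean. In that case $V_0$ has $\alpha>1/2$.

*Loading update.* Condition on such a $V_0$ and write $y=\alpha su+g$. The vector $\hat u$ is a subgradient of $\Psi$ at $y$, so

$$\alpha s\langle\hat u,u\rangle\ge\Psi(\alpha su+g)-\Psi(g).$$

The right side is 2-Lipschitz in $g$ and has mean at least $\sqrt\kappa$. Hence $s\langle\hat u,u\rangle\ge\sqrt\kappa/2$ except with probability $e^{-\kappa/32}$.

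*Network update.* Given such a $\hat u$, we have $\mathcal X^{(3)}\bar\times_3\hat u=aP+W$, where $W$ is GOE and $a\ge\sqrt{\kappa/(2r)}$. Optimality of $\hat P$ gives

$$\tfrac a2\|\hat P-P\|_F^2\le\langle W,\hat P-P\rangle\le\sqrt{2r}\,\|W\|\,\|\hat P-P\|_F.$$

Since $\mathbb E\|W\|^2\le Cp$, the conditional risk is at most $Cpr/\kappa$. For large $C_1$, the exceptional events add at most $6e^{-\kappa/64}\le Cpr/\kappa$. ∎

### D.2 Lower Bound

Now let $\pi$ attain $\kappa=\kappa(d^2r)$, and put $t=d^2r/2$. By the entropy bound, there are at least $e^{pr}$ matrices $O_j\in\mathcal V^{(p-r)\times r}$ with $\|O_j-O_{j'}\|_F^2\ge cr$ for $j\ne j'$. Set

$$\epsilon^2=\min\Big\{\frac12,\frac{pr}{8\kappa}\Big\},\qquad\alpha=1-\epsilon^2,\qquad V_j=\begin{pmatrix}\sqrt\alpha\,I_r\\\epsilon O_j\end{pmatrix},\qquad\bar V=\begin{pmatrix}I_r\\0\end{pmatrix}.$$

The off-diagonal blocks show that the projections $P_j=V_jV_j^\top$ satisfy $\|P_j-P_{j'}\|_F^2\ge c\epsilon^2r$.

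Let $\mathbb P_j$ be the law of (1) with $V=V_j$ and $u\sim\pi$. Let $\mathbb Q$ be the law with $V=\bar V$, $u\sim\pi$, and strength $\alpha d$. Their densities against pure noise are $L_{\pi,t}([\mathcal X;V_j]/\sqrt{2r})$ and $L_{\pi,\alpha^2t}([\mathcal X;\bar V]/\sqrt{2r})$. Under $\mathbb P_j$, the two arguments have the laws of $\sqrt t\,u+g$ and $\alpha\sqrt t\,u+g$. By convexity and nonnegativity of $D_\pi$,

$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)=D_\pi(t)-D_\pi(\alpha^2t)\le(1-\alpha^2)D_\pi(2t)\le2\epsilon^2\kappa\le\frac{pr}4.$$

Since $pr\ge3$, Fano's inequality shows that any estimate of a uniformly chosen $j$ errs with probability at least $1/2$. The minimax risk is therefore at least a constant times $\epsilon^2$. ∎

## E Proofs for the Examples

*Proof of Proposition 1.* (a) The integral in (2) equals $\|\int w^{\otimes k}d\pi\|_F^2$. It is convex in $\pi$ and invariant under the group, so averaging over the group cannot increase it.

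(b) Apply (a), the formula for the moments of a coordinate on the sphere, and Stirling's formula.

(c) The lower bound follows from (b), since shrinking $\mathcal U$ cannot decrease $\rho_k$. For the upper bound, put $s=\lceil\sqrt{kT}\rceil$, and let $w$ equal $s^{-1/2}$ on a uniformly random set of size $s$ and zero elsewhere. Then $\langle w,w'\rangle=H/s$, where $H$ is hypergeometric with mean at most $4k$. Hoeffding's comparison with the binomial gives $\mathbb Ee^H\le e^{7k}$. Hence $\mathbb EH^k\le k!\,e^{7k}$ and $\rho_k\le e^7\sqrt{k/T}$.

(d) The set $\mathcal U$ contains a copy of $\mathbb S^{m(1)-1}$, which gives the upper bound. Let $\Pi$ project onto the eigenspaces with eigenvalue at most $2$. Every $w\in\mathcal U$ has $\|\Pi w\|^2\ge1/2$, so for every $\pi$,

$$\Big\|\int w^{\otimes k}d\pi\Big\|_F^2\ge\iint\langle\Pi w,\Pi w'\rangle^k\,d\pi\,d\pi\ge2^{-k}\rho_k(\mathbb S^{m(2)-1})^k.$$

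(e) The set $\mathcal U$ is a union of at most $T^m$ copies of $\mathbb S^m$. Write $\pi$ as a mixture of measures on these copies, with weights $a_i$. Cross terms in (2) are nonnegative, and $\sum_ia_i^2\ge T^{-m}$. Finally, (b) gives $\rho_k(\mathbb S^m)\to1$ as $k\to\infty$. ∎

*The value of $\kappa$ on the sphere.* For uniform $\pi$, we have $D_\pi(t)\le t/2$ and $D_\pi(t)\le\log\mathbb Ee^{t\langle w,w'\rangle}\le t^2/(2T)$. For every $\pi$, the maximum-entropy property of the Gaussian gives $D_\pi(t)\ge\frac12\{t-T\log(1+t/T)\}$. Thus $\kappa(t)\asymp\min\{t,t^2/T\}$.
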